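\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\FE}{\mathcal{F}}

\title{A Stopping Time Proof of the\\
Almost Supermartingale Olivier Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
\textbf{Abstract.}
Combettes and Madariaga have extended Olivier's theorem on monotone
summable sequences to almost supermartingales. We prove their result
in full with a single stopping time. No martingale convergence
theorem and no divergence test for series is used.

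\medskip
\textbf{Keywords.}
Almost supermartingale, almost sure convergence rate,
maximal inequality, Olivier's theorem, stopping time.
\end{quote}

\section{Introduction}

The terms of a convergent series tend to zero, in general at no
particular speed. Olivier \cite{Oliv27} found in 1827 that
monotonicity forces a rate.

\begin{theorem}[Olivier]\label{t:o}
If $\xi_0\geq\xi_1\geq\cdots\geq0$ and $\sum_n\xi_n<+\infty$, then
$n\xi_n\to0$.
\end{theorem}

A weighted form appears in de la Vall\'ee Poussin's course
\cite[p.~408]{Vall14}. It is the case $\varepsilon_n\equiv0$ of the
next statement, which is due to Robertson.

\begin{lemma}[{\cite[Theorem~1]{Robe68}}]\label{l:r}
Consider real numbers $\alpha_n>0$, $\xi_n\geq0$, and
$\varepsilon_n\geq0$ with $\xi_{n+1}\leq\xi_n+\varepsilon_n$ for
every $n\in\NN$. If $\theta_n=\alpha_0+\cdots+\alpha_n\to+\infty$ and
$\sum_n(\alpha_n\xi_n+\theta_n\varepsilon_n)<+\infty$, then
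$\theta_n\xi_n\to0$.
\end{lemma}

Combettes and Madariaga \cite[Theorem~1.4]{Comb26} recently carried
these results over to random sequences. Our aim is to give a simpler
proof of their theorem. We work on a probability space
$(\Omega,\FE,\PP)$ with a filtration $(\FE_n)_{n\in\NN}$, where
$\NN=\{0,1,\ldots\}$. Expectations and conditional expectations of
nonnegative random variables are taken in $[0,+\infty]$, so no
integrability is presupposed.

\begin{theorem}[Combettes--Madariaga]\label{t:1}
Consider adapted sequences $(\alpha_n)$, $(\xi_n)$, $(\delta_n)$, and
$(\varepsilon_n)$ with values in $\left[0,+\infty\right[$, and put
$\theta_n=\alpha_0+\cdots+\alpha_n$. Assume that, almost surely,
$\theta_n\to+\infty$, $\sum_n\delta_n<+\infty$,
$\sum_n\theta_n\varepsilon_n<+\infty$, and
\begin{equation}\label{e:asm}
(\forall n\in\NN)\quad
\EE(\xi_{n+1}\mid\FE_n)\leq(1+\delta_n)\xi_n+\varepsilon_n.
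\end{equation}
\begin{enumerate}
\item[\textup{(i)}]
If $\sum_n\alpha_n\xi_n<+\infty$ a.s., then $\theta_n\xi_{n+1}\to0$
and $\theta_n\xi_n\to0$ a.s.
\item[\textup{(ii)}]
If $\sum_n\EE(\alpha_{n+1}\xi_{n+1}\mid\FE_n)<+\infty$ a.s., then
$\theta_n\xi_n\to0$ a.s.
\item[\textup{(iii)}]
If $\sum_n\EE(\delta_n+\theta_n\varepsilon_n+\alpha_n\xi_n)<+\infty$
and each $\delta_n$ is independent of $(\xi_n,\theta_n)$, then
$\theta_n\xi_n\to0$ a.s.\ and $\EE\sqrt{\theta_n\xi_n}\to0$.
\end{enumerate}
\end{theorem}

This is the whole of \cite[Theorem~1.4]{Comb26}, with two small
additions: the weights $\alpha_n$ may vanish, and (i) has a second
conclusion.

The proof in \cite{Comb26}, which is the only one we know of, has two
stages. First, $(\theta_n\xi_n)$ is shown to converge by the
Robbins--Siegmund theorem \cite{Robb71}, which rests on Doob's
convergence theorem. Second, a nonzero limit is excluded by the
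divergence theorems of Abel and Dini. Related rescaling arguments
give almost sure rates in \cite{Kara23,LiuY22,OuPW26}.

We follow instead the textbook proof of Theorem~\ref{t:o} (see, e.g.,
\cite{Knop51}), which uses the tail estimate
$(n-m)\xi_n\leq\sum_{k>m}\xi_k$. It suggests fixing $m$ and replacing
$\theta_n\xi_n$ by
\begin{equation}\label{e:zeta}
\zeta_n=(\theta_n-\theta_m)\xi_n,\qquad n\geq m.
\end{equation}
This does not change the limit superior, because
$\theta_n\to+\infty$. However, the new process starts at zero, and its
upward drift is controlled by the tail of a convergent series. It is
therefore unlikely ever to move far from zero, and this one fact
replaces both stages.

The estimate that makes this precise, Lemma~\ref{l:1}, is not new. It
is a discrete variant of Lenglart's inequality \cite{Leng77}, and
stopping arguments of this kind also appear in \cite{Robb71,Vill39}.
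Likewise, Neri, Pischke, and Powell \cite[Theorem~2.8]{Neri25} have
already used a maximal inequality in place of Doob's theorem to show
that an almost supermartingale tends to zero. They assume that a
limit inferior of expectations vanishes, whereas \eqref{e:zeta} needs
no such input.

Section~\ref{sec:2} contains the proof, which uses none of the results
cited above, and two special cases. Section~\ref{sec:3} notes a
consequence for the proximal point algorithm.

\section{Proof and special cases}\label{sec:2}

\subsection{A preliminary result}

We write $a\wedge b=\min\{a,b\}$ and $1_A$ for the indicator of an
event $A$.

\begin{lemma}\label{l:1}
Fix $m\in\NN$ and $c\in\left]0,1\right]$. Let $(\zeta_n)_{n\geq m}$
and $(\tau_n)_{n\geq m}$ be nonnegative adapted sequences such that
$\zeta_m=0$ and
\begin{equation}\label{e:drift}
(\forall n\geq m)\quad
\EE(\zeta_{n+1}\mid\FE_n)\leq\zeta_n+\tau_n
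\quad\text{a.s.\ on }[\zeta_n\leq1].
\end{equation}
Then
\begin{equation}
\PP\Bigl(\sup_{n\geq m}\zeta_n>c\Bigr)
\leq c+\PP\Bigl(\sum_{n\geq m}\tau_n>c^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ be the first $n\geq m$ at which $\zeta_n>c$ or
$\tau_m+\cdots+\tau_n>c^2$, with $\nu=+\infty$ if there is none. For
$n\geq m$, the event $[\nu>n]$ belongs to $\FE_n$ and is contained in
$[\zeta_n\leq1]$. Hence \eqref{e:drift} gives
\begin{equation}
\EE\zeta_{\nu\wedge(n+1)}
=\EE\bigl(1_{[\nu\leq n]}\zeta_{\nu\wedge n}\bigr)
+\EE\bigl(1_{[\nu>n]}\zeta_{n+1}\bigr)
\leq\EE\zeta_{\nu\wedge n}+\EE\bigl(1_{[\nu>n]}\tau_n\bigr).
\end{equation}
By induction from $\zeta_m=0$, and then by the definition of $\nu$,
\begin{equation}
\EE\zeta_{\nu\wedge n}
\leq\EE\sum_{m\leq k<\nu\wedge n}\tau_k\leq c^2.
\end{equation}
On the event
$A=[\sup_{n\geq m}\zeta_n>c]\cap[\sum_{n\geq m}\tau_n\leq c^2]$, we
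have $\nu<+\infty$ and $\zeta_\nu>c$. Thus
$c\,\PP(A\cap[\nu\leq n])\leq\EE\zeta_{\nu\wedge n}\leq c^2$, and
letting $n\to+\infty$ yields $\PP(A)\leq c$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}}

\begin{proof}
We begin with (ii), on which the other two items rest. Put
\begin{equation}\label{e:tau}
(\forall n\in\NN)\quad
\tau_n=\delta_n+\theta_n\varepsilon_n
+\EE(\alpha_{n+1}\xi_{n+1}\mid\FE_n).
\end{equation}

(ii): Fix $m\in\NN$ and $c\in\left]0,1\right]$, and set
$\zeta_n=(\theta_n-\theta_m)\xi_n$ for $n\geq m$. Then $\zeta_m=0$
and, by \eqref{e:asm},
\begin{align}
\EE(\zeta_{n+1}\mid\FE_n)
&=(\theta_n-\theta_m)\EE(\xi_{n+1}\mid\FE_n)
+\EE(\alpha_{n+1}\xi_{n+1}\mid\FE_n)\nonumber\\
&\leq(1+\delta_n)\zeta_n+\theta_n\varepsilon_n
+\EE(\alpha_{n+1}\xi_{n+1}\mid\FE_n)\quad\text{a.s.}
\label{e:step}
\end{align}
The last expression is at most $\zeta_n+\tau_n$ on $[\zeta_n\leq1]$,
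so Lemma~\ref{l:1} applies. Since
$(\theta_n-\theta_m)/\theta_n\to1$ a.s., we have
$\varlimsup_n\theta_n\xi_n=\varlimsup_n\zeta_n$ a.s. Therefore
\begin{equation}
\PP\Bigl(\varlimsup_n\theta_n\xi_n>c\Bigr)
\leq c+\PP\Bigl(\sum_{n\geq m}\tau_n>c^2\Bigr).
\end{equation}
The last term tends to $0$ as $m\to+\infty$, because
$\sum_n\tau_n<+\infty$ a.s. We then let $c\downarrow0$ to obtain
$\PP(\varlimsup_n\theta_n\xi_n>0)=0$.

\smallskip
(i): Delay the weights by setting $\alpha'_0=0$ and
$\alpha'_{n+1}=\alpha_n$. The new weights are adapted, and their
partial sums satisfy $\theta'_n\leq\theta'_{n+1}=\theta_n$. Thus
$\theta'_n\to+\infty$ and $\sum_n\theta'_n\varepsilon_n<+\infty$ a.s.
Moreover, \eqref{e:asm} and $\alpha_n\leq\theta_n$ give
\begin{equation}
\sum_n\EE(\alpha'_{n+1}\xi_{n+1}\mid\FE_n)
\leq\Bigl(1+\sup_n\delta_n\Bigr)\sum_n\alpha_n\xi_n
+\sum_n\theta_n\varepsilon_n<+\infty\quad\text{a.s.}
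\end{equation}
By (ii), $\theta_n\xi_{n+1}=\theta'_{n+1}\xi_{n+1}\to0$ a.s. Adding
$\alpha_{n+1}\xi_{n+1}$, which tends to $0$ a.s., we also get
$\theta_{n+1}\xi_{n+1}\to0$ a.s.

\smallskip
(iii): Here $\sum_n\EE\tau_n<+\infty$, so (ii) shows that
$\beta_n=\theta_n\xi_n\to0$ a.s. The computation \eqref{e:step}, with
$0$ in place of $\theta_m$, gives
$\EE(\beta_{n+1}\mid\FE_n)\leq(1+\delta_n)\beta_n+\tau_n$ a.s. By
independence,
$\EE(\delta_n\beta_n)=\EE\delta_n\,\EE\beta_n
\leq\EE\tau_n\,\EE\beta_n$. Hence
\begin{equation}
(\forall n\in\NN)\quad
\EE(1+\beta_{n+1})\leq(1+\EE\tau_n)\,\EE(1+\beta_n).
\end{equation}
It follows that $\EE(1+\beta_n)$ never exceeds the finite number
$b=(1+\EE(\alpha_0\xi_0))\exp(\sum_k\EE\tau_k)$. The Cauchy--Schwarz
inequality and dominated convergence now yield
\[
\bigl(\EE\sqrt{\beta_n}\bigr)^2
\leq\EE(1+\beta_n)\,\EE\frac{\beta_n}{1+\beta_n}
\leq b\,\EE\frac{\beta_n}{1+\beta_n}\to0.\qedhere
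\]
\end{proof}

\begin{remark}
Two ingredients are taken from \cite{Comb26}: the computation
\eqref{e:step} without the term $\theta_m$, and the plan of proving
(iii) by bounding $\EE\beta_n$. The changes are the subtraction of
$\theta_m$ and the reduction of (i) to (ii). The proof no longer needs
the Robbins--Siegmund theorem, the theorems of Abel and Dini, the two
arguments by contradiction, or the passage from conditional to
pathwise summability in \cite[Corollary~2.5]{Comb26}.
\end{remark}

\subsection{Special cases}

Power weights give the following result, which should be compared with
\cite[Corollary~2.8(i)]{Comb26}.

\begin{corollary}
Fix $p>0$, and let $(\xi_n)$, $(\delta_n)$, and $(\varepsilon_n)$ be
adapted $\left[0,+\infty\right[$-valued sequences that satisfy
\eqref{e:asm} and
$\sum_n(\delta_n+(n+1)^p\varepsilon_n+(n+1)^{p-1}\xi_n)<+\infty$ a.s.
Then $n^p\xi_n\to0$ a.s.
\end{corollary}

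\begin{proof}
For $\alpha_n=(n+1)^{p-1}$ we have $\theta_n/n^p\to1/p$, so the claim
follows from Theorem~\ref{t:1}(i).
\end{proof}

We also recover the deterministic statement
\cite[Corollary~2.9]{Comb26}, which contains Theorem~\ref{t:o} and
Lemma~\ref{l:r}.

\begin{corollary}
Consider nonnegative real numbers $\alpha_n$, $\xi_n$, $\delta_n$, and
$\varepsilon_n$ with $\xi_{n+1}\leq(1+\delta_n)\xi_n+\varepsilon_n$
for every $n\in\NN$. If $\theta_n=\alpha_0+\cdots+\alpha_n\to+\infty$
and $\sum_n(\delta_n+\theta_n\varepsilon_n+\alpha_n\xi_n)<+\infty$,
then $\theta_n\xi_n\to0$.
\end{corollary}

\begin{proof}
This is Theorem~\ref{t:1}(i) on a one-point probability space.
\end{proof}

\section{Application to the proximal point algorithm}\label{sec:3}

The second conclusion of Theorem~\ref{t:1}(i) removes an offset in
\cite[Theorem~3.1(i)]{Comb26}, where the residual at step $n+1$ is
measured against $\theta_n$ rather than $\theta_{n+1}$.

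\begin{corollary}
Let $\mathsf{A}$ be a maximally monotone operator on a separable real
Hilbert space $\mathsf{H}$, and assume that it has a zero. Take real
numbers $\gamma_n>0$ with
$\theta_n=\gamma_0^2+\cdots+\gamma_n^2\to+\infty$, and put
$\mathsf{J}_n=(\mathsf{Id}+\gamma_n\mathsf{A})^{-1}$. Given square
integrable $\mathsf{H}$-valued random variables $x_0$ and
$(e_n)_{n\in\NN}$, define
\begin{equation}
(\forall n\in\NN)\quad
x_{n+1}=\mathsf{J}_nx_n+e_n,\quad
\FE_n=\sigma(x_0,\ldots,x_n),\quad
v_n=\EE(\|e_n\|^2\mid\FE_n).
\end{equation}
If $\sum_n(\sqrt{v_n}+\theta_nv_n/\gamma_{n+1}^2)<+\infty$ a.s., then
$\|x_n-\mathsf{J}_nx_n\|/\gamma_n=\mathrm{o}(1/\sqrt{\theta_n})$ a.s.
\end{corollary}

\begin{proof}
Put $\xi_n=\|x_n-\mathsf{J}_nx_n\|^2/\gamma_n^2$. Under these
hypotheses, \cite[(3.9) and (3.18)]{Comb26} state that
$\EE(\xi_{n+1}\mid\FE_n)\leq\xi_n+v_n/\gamma_{n+1}^2$ and
$\sum_n\gamma_n^2\xi_n<+\infty$ a.s. Theorem~\ref{t:1}(i), with
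$\alpha_n=\gamma_n^2$, $\delta_n=0$, and
$\varepsilon_n=v_n/\gamma_{n+1}^2$, gives $\theta_n\xi_n\to0$ a.s.
\end{proof}

\end{document}
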